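# Stable Cascades of Linear Filters Cannot Estimate Gyro Bias Exactly When the Continuous Sensors Have a Blind Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global observers for attitude and gyro bias are often obtained by embedding the kinematics in a linear system. We determine a limit of this technique in inertial navigation. The inertial measurement unit (IMU) is read in continuous time, and the other continuous measurements are assumed unchanged by a spin about some body axis through the IMU, as with a single GNSS antenna. Arbitrary sampled measurements of pose and velocity may be added. We prove that no smooth finite cascade of linear and Riccati filters that is exponentially stable along a periodic motion estimates the bias or the attitude asymptotically on all nearby motions. This holds in any dimension and with any smooth nonlinear maps between the stages. Under the same sensor condition, no smooth finite-dimensional observer has exactly linear dynamics for an attitude-dependent error. The condition is sharp for antennas and direction sensors. In particular, for two antennas not collinear with the IMU, we construct a cascade that converges globally and exponentially under boundedness and observability conditions.

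**Keywords:** Gyro bias, inertial navigation, observer, linear embedding, cascade, impossibility theorem

## 1. INTRODUCTION

An aided inertial navigation system must calibrate its gyroscopes while it estimates the state of the vehicle. The standard model is

$$
\dot R=R\hat\Omega,\qquad \dot p=v,\qquad \dot v=Ra+g, \tag{1}
$$

where $R\in\mathrm{SO}(3)$ is the attitude, $p$ and $v$ are the position and velocity of the IMU, and $g$ is gravity. The IMU provides the specific force $a$ and the biased angular velocity

$$
\Omega_{\rm m}=\Omega+b,\qquad \dot b=0. \tag{2}
$$

If $b$ is known and $R$ is regarded as a $3\times3$ matrix, then (1) is a linear time-varying system, to which a Kalman filter applies. If $b$ is unknown, the product $R\hat b$ destroys this structure.

Chang and Lee (2018) restore linearity when vector measurements determine $R$ at every instant. They substitute the measured attitude into $R\hat b$ and obtain a 12-dimensional linear observer that converges globally and exponentially. They name joint estimation of position and attitude as the next problem. This paper asks whether such a construction survives when the attitude is not measured, if one allows more states, any output injection, and any number of filters in series.

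There is a large literature around this question. Batista et al. (2012) estimate bias and attitude from vector measurements by linear observers in cascade. Chang (2019) extends the Euclidean design to matrix groups whose state is measured. Johansen and Fossen (2017) place a linearized Kalman filter after a global observer. The GNSS-aided observers of Grip et al. (2015) and Berkane et al. (2020) use an additional vector sensor. Liu and Shen (2025) embed a broad class of systems on groups in linear systems, but with unknown biases their embedded system is nonlinear and their guarantee is semi-global. The observer of Melis et al. (2026), for scalar measurements and gyro bias, is local.

Invariant filtering meets the same difficulty. Without biases, the invariant error obeys an exactly linear propagation equation (Barrau and Bonnabel, 2017). Hartley et al. (2020), following Barrau, note that no group structure makes the biased model group-affine. All the symmetries compared by Fornasier et al. (2023) leave a nonlinear remainder. The closest impossibility result is that of van Goor and Mahony (2025), who show that a synchronous model requires a finite-dimensional accessibility algebra. These obstructions concern the dynamics alone, so they cannot decide the question once output injection is allowed: the biased attitude kinematics does have a linear observer when $R$ is measured. Criteria for a single immersion (Fliess and Kupka, 1983; Jouan, 2003) do not address cascades.

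We show that the question is governed by a symmetry of the sensors. Call a body axis through the IMU *blind* if spinning the body about it leaves the continuous measurements unchanged.

First, if there is a blind axis, no smooth cascade of linear and Riccati filters that is exponentially stable along a periodic motion converges on all nearby motions (Theorem 2.1). This covers single-antenna GNSS navigation. It also covers every set of pose and velocity sensors if they are sampled while the IMU is read continuously.

Second, with a blind axis, no smooth finite-dimensional observer has an attitude-dependent error with exactly linear dynamics (Theorem 2.2).

Finally, for antennas and direction sensors, the absence of a blind axis is also sufficient for a cascade to estimate the bias near a suitable reference motion (Theorem 2.3 and Corollary 2.4).

An early nonexistence theorem of this general kind, for a stochastic filtering problem, is due to Hazewinkel et al. (1983). Our use of maximal-rank reachable manifolds follows Krener (1974). Treating the bias as a continuum of frequencies is suggested by ensemble control of the Bloch equations (Li and Khaneja, 2009).

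## 2. MAIN RESULTS

Notation and three lemmas are collected in the Appendix. Write $x=(R,p,v)$ and $u=(\Omega_{\rm m},a)\in\mathbb R^6$, so that $u_1,u_2,u_3$ are the gyro readings. A *motion* is a smooth curve $(R(t),p(t))$. Together with $b$, it determines $x$ and $u$ through (1) and (2). The continuously available measurement is a smooth function $y=c(t,x)$.

**Assumption 2.1.** There is a blind axis. That is, after a constant change of body axes,

$$
c(t,R\exp(\theta\hat e_3),p,v)=c(t,R,p,v)\quad\text{for all }\theta .
$$

Equivalently, $y$ is a smooth function of $(t,n,p,v)$, where $n=Re_3$. The following measurements satisfy the assumption, even when used together:

- inertial position and velocity, ranges, and altitude;
- positions of any number of antennas on the axis;
- the axial components of body velocity and of the magnetic field.

The assumption also holds if there is no continuous measurement besides the IMU.

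We now define the observers under study. Let $\mathcal T$ be a locally finite, possibly empty, set of sampling times with $0\notin\mathcal T$. A *cascade* has state $z=(z_1,\dots,z_K)$, with each $z_k$ in a finite-dimensional manifold, and equations

$$
\dot z_k=\sum_j\alpha_{kj}(t,z_1,\dots,z_{k-1},y,u)\,V_{kj}(z_k),\qquad t\notin\mathcal T, \tag{3a}
$$

$$
z_k(t^+)=J_k(t,z_1,\dots,z_k,x),\qquad t\in\mathcal T, \tag{3b}
$$

$$
(\bar R,\bar b)=H(t,z,y,u)\in\mathbb R^{3\times3}\times\mathbb R^3. \tag{3c}
$$

For each $k$, the span of the finitely many smooth vector fields $V_{kj}$ is closed under Lie brackets. The functions $\alpha_{kj}$ and $J_k$ are smooth and $H$ is continuous. They are otherwise arbitrary, and need only be defined near the solutions considered.

Affine vector fields, matrix Riccati vector fields, and invariant vector fields on a Lie group each form such a Lie algebra. The Chang–Lee observer is thus a one-stage cascade. A Kalman filter has two stages, its covariance and its estimate. Appending a Kalman filter linearized about the output of a cascade gives another cascade. The updates (3b) may use the entire true state $x$, so they include every sampled pose or velocity sensor.

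**Assumption 2.2.** The function $c$, the set $\mathcal T$ and the equations (3) are $T$-periodic in $t$, which includes the time-invariant case. For some $T$-periodic motion $(R^*,p^*)$ and some bias $b^*$, the cascade has a $T$-periodic solution $z^*$ whose Floquet multipliers lie in the open unit disc.

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $r\ge2$ and $\epsilon>0$. There are a periodic motion within $\epsilon$ of $(R^*,p^*)$ in the uniform $C^r$ norm, and a bias $b$ within $\epsilon$ of $b^*$, with the following property. For every $z(0)$ in a neighborhood of $z^*(0)$, none of the errors*

$$
\bar R(t)-R(t),\qquad \bar b_i(t)-b_i\quad(i=1,2,3)
$$

*tends to zero as $t\to\infty$.*

**Proof.** We show, one stage at a time, that the effect of a change of bias on the state of the cascade can be cancelled by a change of the past motion.

*Step 1: steady states.* Let $\mathcal W$ be the space of smooth compactly supported maps $w=(w_1,w_2):\mathbb R\to\mathbb R^3\times\mathbb R^3$, with the uniform $C^r$ norm. Associate with $w$ the motion

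$$
R=R^*\exp\hat w_1,\qquad p=p^*+w_2 .
$$

In a chart around $z^*(0)$, choose a norm in which the monodromy matrix is a contraction. By continuous dependence there are a closed ball $\mathcal B$ centered at $z^*(0)$ and numbers $\kappa,\epsilon_1\in(0,1)$ with the following property. Whenever $\|w\|<\epsilon_1$ and $\|b-b^*\|<\epsilon_1$, each transition map from time $jT$ to time $(j+1)T$ is a $\kappa$-contraction of $\mathcal B$ into its interior. Decrease $\epsilon_1$ so that all these motions and biases are within $\epsilon$ of the reference.

For $w=0$ the fixed point gives a periodic solution $z^b$, which is smooth in $b$. For general $w$, let $z(t;w,b)$ be the solution that equals $z^b$ before the support of $w$. On the set $\Theta$ of triples $(t,w,b)$ as above with $t\notin\mathcal T$, define

$$
S_k(t,w,b)=(x(t),z_1(t),\dots,z_k(t)),\qquad 0\le k\le K .
$$

This map is smooth when $w$ is restricted to a finite-dimensional affine subspace. It is continuous on $\Theta$, because contraction makes the influence of the remote past uniformly small. The same is true of each directional derivative $D_wS_k\cdot\delta w$. Let

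$$
\mathcal D_k(t,w,b)=\{D_wS_k\cdot\delta w:\ \delta w\in\mathcal W\}.
$$

Call a point of $\Theta$ *regular* if every $\dim\mathcal D_k$ is constant near it. These dimensions are bounded and lower semicontinuous, so the regular points form an open dense set. Near a regular point, the spaces $\mathcal D_k$ vary continuously.

*Step 2: variations.* Let $f_k$ be the right side of (3a) for the first $k$ stages together. Let $\Phi_k(t,s)$ be the transition matrix of their linearization with respect to $(z_1,\dots,z_k)$, including the updates. Write tangent vectors as $(\delta x,\delta z)$. The following facts hold throughout $\Theta$.

(A) The image of $\delta w\mapsto(\delta S_k(t),\delta u(t))$ is $\mathcal D_k\times\mathbb R^6$.

(B) If $s<t$ and $(0,\zeta)\in\mathcal D_k(s,w,b)$, then $(0,\Phi_k(t,s)\zeta)\in\mathcal D_k(t,w,b)$.

(C) For $i=1,2,3$,

$$
\partial_{b_i}S_k=\Big(0,\ \int_{-\infty}^t\Phi_k(t,s)\,\partial_{u_i}f_k(s)\,ds\Big).
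$$

Fact (C) is variation of constants. The integral converges by contraction, and the updates add no term because they do not involve $u$.

For (A) and (B), write $\delta R=R\hat\phi$. Since $\|w_1\|<1$, the variations correspond to arbitrary smooth compactly supported pairs $(\phi,\delta p)$, and

$$
\delta\Omega=\dot\phi+\Omega\times\phi,\qquad \delta a=R^T\delta\ddot p+a\times\phi .
$$

Suppose that $\phi$, $\delta p$ and $\delta\dot p$ vanish at some time outside $\mathcal T$. Multiply $(\phi,\delta p)$ by a cutoff function rescaled to vary within distance $h$ of that time. On this interval $\phi=O(h)$ and $\delta p=O(h^2)$, so $\delta x$ and $\delta u$ remain bounded as $h\to0$. The interval therefore contributes only $O(h)$ to $\delta z$.

To obtain (A), apply this observation to

$$
\phi(\tau)=(\tau-t)\nu_1,\qquad \delta p(\tau)=\tfrac12(\tau-t)^2R(t)\nu_2,
$$

with a bump function equal to one near $t$. Then $\delta u(t)=(\nu_1,\nu_2)$ and $\delta S_k(t)\to0$. To obtain (B), take a variation that produces $(0,\zeta)$ at time $s$ and cut it off on $[s,s+h]$. In both cases the limit belongs to the image, since the image is a finite-dimensional subspace and hence closed.

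*Step 3: induction over the stages.* We claim that at every regular point

$$
(L_i,0)\in\mathcal D_k,\qquad \partial_{b_i}S_k\in\mathcal D_k,\qquad i=1,2,3, \tag{4}
$$

where $L_i(R)=R\hat e_i$. This is clear for $k=0$. Assume it for $k-1$, and fix a regular point $(t_0,w_0,b_0)$.

By (A), there is a finite-dimensional subspace $W\subset\mathcal W$ that $D_w(S_k,u)$ maps onto $\mathcal D_k\times\mathbb R^6$. By regularity, this remains true nearby. Restrict $w$ to $w_0+W$ and work near the chosen point.

The map $\Gamma(t,w,b)=(t,S_k,b)$ has constant rank, so its local image is a submanifold $N$. By the induction hypothesis, the map $(t,w,b)\mapsto(t,S_{k-1})$ has constant rank $1+\dim\mathcal D_{k-1}$, and this rank is attained by varying $(t,w)$ alone. Let $M$ be its local image. Forgetting $z_k$ then defines a submersion $N\to M\times\mathbb R^3$.

The map $(\Gamma,u(t))$ is a submersion into $N\times\mathbb R^6$. After $N$ is shrunk, its image contains $N\times U$, where $U$ is a neighborhood of $u(t_0)$. Thus, through each point of $N$ and for each $u\in U$, there is a trajectory $\tau\mapsto\Gamma(\tau,w,b)$ in $N$ whose IMU reading at that point is $u$. The joint vector field $X_u$ of the vehicle and the first $k$ stages is therefore tangent to $N$ for every $u\in U$.

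Apply Lemma A.3 with $\xi=(z_1,\dots,z_{k-1})$ and $\zeta=z_k$. It shows that the $L_i$ are tangent to $N$. The fields $\partial_{u_i}X_u=(L_i,\partial_{u_i}f_k)$ are tangent as well. The tangent vectors of $N$ with zero $t$- and $b$-components form $\mathcal D_k$. Hence, at every regular point,

$$
(L_i,0)\in\mathcal D_k,\qquad (0,\partial_{u_i}f_k)\in\mathcal D_k. \tag{5}
$$

Now let $(t,w,b)$ be regular, and let $s<t$ with $s\notin\mathcal T$. Choose regular points $(s^m,w^m,b^m)\to(s,w,b)$. Apply (5) at these points, and use (B) to transport the second vector to $\mathcal D_k(t,w^m,b^m)$. Since $\mathcal D_k$ is continuous at $(t,w,b)$, the limit gives

$$
(0,\Phi_k(t,s)\partial_{u_i}f_k(s))\in\mathcal D_k(t,w,b).
$$

Integrating in $s$ and using (C) proves (4).

*Step 4: one filter state, many biases.* Fix a regular point $(t_0,w_0,b_0)$, choose $W$ as above for $k=K$, and hold $t=t_0$. By (4), the map $(w,b)\mapsto(S_K,u)$ has constant rank, attained by varying $w$ alone. Its local image $Q$ has tangent space $\mathcal D_K\times\mathbb R^6$, and $(w,b)\mapsto((S_K,u),b)$ is a submersion into $Q\times\mathbb R^3$. Moreover, $L_3$ is tangent to $Q$.

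Let $(R^0,p^0,v^0,z^0,u^0)\in Q$ be the image of the chosen point. It follows that, for every $(\theta,b)$ near $(0,b_0)$, some admissible $w$ gives

$$
(x,z,u)(t_0)=(R^0\exp(\theta\hat e_3),p^0,v^0,z^0,u^0). \tag{6}
$$

By Assumption 2.1, all these choices give the same $(z,y,u)$ at time $t_0$, and hence the same estimate. Choose $(\theta,b)$ so that this estimate has the wrong attitude and is wrong in each component of the bias. Fix the corresponding $w$.

*Step 5: repetition.* Choose an integer $m_0$ such that $t_0$ and the support of $w$ lie in $(-m_0T,m_0T)$. For $m\ge2m_0$, the sum $\sum_{j\in\mathbb Z}w(\,\cdot-jmT)$ has the same norm as $w$ and defines an $mT$-periodic motion.

Start the cascade anywhere in $\mathcal B$. For each $j\ge1$, its data during at least $m-2m_0$ full periods before $t_0+jmT$, and up to that time, are a translate of the data generated by $w$. By contraction,

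$$
z(t_0+jmT)=z^0+O(\kappa^m),
$$

uniformly in $j$ and $z(0)$. The values of $x$, $y$ and $u$ at these times are exactly those in (6). For large $m$, continuity of $H$ keeps all four errors bounded away from zero along this sequence. ∎

**Remark 1.** Persistent excitation does not remove the obstruction. Any excitation condition that holds for the reference and is open in a uniform $C^r$ norm also holds for the motion constructed above, once $\epsilon$ is small.

The next theorem allows arbitrary feedback inside the observer.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, and let $\dot\xi=f(t,\xi,y,u)$ be any smooth finite-dimensional system. Let $e(t,x,\xi,b)$ be a smooth vector-valued function on an open set. Suppose that, for all $u$ in a nonempty open set, its derivative along this system and (1)–(2) satisfies*

$$
\dot e=\Lambda_1(t,\xi,y,u)\,e+\Lambda_0(t,\xi,y,u) \tag{7}
$$

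*with smooth $\Lambda_1$ and $\Lambda_0$. Then $\partial e/\partial R=0$.*

**Proof.** Append the linear stage $\dot\zeta=\Lambda_1\zeta+\Lambda_0$. By (7), the joint vector fields are tangent to the graph $N=\{\zeta=e(t,x,\xi,b)\}$. Lemma A.3 applies, with $M$ the whole $(t,x,\xi)$-space. Hence $L_ie=0$ for $i=1,2,3$. ∎

**Remark 2.** With $\xi$ absent, Theorem 2.2 excludes an embedding of (1)–(2) in a linear system with measurement-dependent coefficients, even locally. With $\xi$ the state of an invariant or equivariant filter, it excludes exactly linear error propagation for every choice of group and error coordinates. A relation (7) with $e$ independent of $R$ cannot test the bias either. The true bias enters the dynamics only through $\dot R$, so such a relation remains valid when its argument $b$ is wrong.

We now turn to sensors without a blind axis. An *antenna*, or motion-capture marker, with known lever arm $\ell_j$ measures $y_j=p+R\ell_j$. A *direction sensor* measures $R^Ts$ for a constant $s\ne0$.

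Suppose that $\ell_1$ and $\ell_2$ are linearly independent. Choose body axes so that the line through the two antennas is $\rho e_1+\mathbb Re_3$, with $\rho>0$. Then

$$
n=Re_3,\qquad q=p+\rho Re_1
$$

are fixed linear combinations of $y_1$ and $y_2$. For a position estimate $\bar p$, put

$$
A=\begin{bmatrix}\dfrac{q-\bar p}{\rho}& \ \ n\times\dfrac{q-\bar p}{\rho}&\ \ n\end{bmatrix}.
$$

This matrix is affine in $\bar p$, and it equals $R$ when $\bar p=p$. Define

$$
G=\begin{bmatrix}0&I\\-\rho^{-1}(a_1I+a_2\hat n)&0\end{bmatrix},\qquad C=\begin{bmatrix}n^T&0\end{bmatrix}.
$$

Consider the three-stage cascade

$$
\dot P=GP+PG^T+I-PC^TCP, \tag{8a}
$$

$$
\begin{bmatrix}\dot{\bar p}\\ \dot{\bar v}\end{bmatrix}
=\begin{bmatrix}\bar v\\ Aa+g\end{bmatrix}+PC^Tn^T(q-\bar p), \tag{8b}
$$

$$
\dot{\bar R}=\bar R\hat\Omega_{\rm m}-A\hat{\bar b}+k_P(A-\bar R),\qquad
\dot{\bar b}=k_I\,\mathrm{Skew}(A^T\bar R)^\vee. \tag{8c}
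$$

The last stage is the observer of Chang and Lee (2018), driven by $A$.

**Theorem 2.3.** *Suppose that $\Omega$ and $a$ are bounded and that $(G,C)$ is uniformly completely observable. Fix any bias, any $k_P,k_I>0$ and any $P(0)>0$, and let*

$$
\mathcal E=\|p-\bar p\|+\|v-\bar v\|+\|R-\bar R\|+\|b-\bar b\| .
$$

*There are $\gamma,\beta>0$ such that, for all initial estimates and all $t\ge0$,*

$$
\mathcal E(t)\le\gamma\,\mathcal E(0)\,(1+\mathcal E(0))\,e^{-\beta t}. \tag{9}
$$

*For each $T>0$, the hypotheses hold on an open dense set of $T$-periodic motions in the $C^\infty$ topology.*

**Proof.** The constants may change from line to line. Since $n^Tq=n^Tp$, the error $(p-\bar p,v-\bar v)$ obeys the linear system with matrix $G-PC^TC$. By statement 1 of Lemma A.1, this error and $\Delta=A-R$ are bounded by $\gamma\mathcal E(0)e^{-\beta t}$.

The errors $E=R-\bar R$ and $e_b=b-\bar b$ satisfy

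$$
\begin{aligned}
\dot E&=E\hat\Omega_{\rm m}-A\hat e_b-k_PE+\Delta(\hat b-k_PI),\\
\dot e_b&=k_I\,\mathrm{Skew}(A^TE)^\vee-k_I\,\mathrm{Skew}(\Delta^TR)^\vee .
\end{aligned}\tag{10}
$$

Let $V=\frac12\|E\|^2+k_I^{-1}\|e_b\|^2$. For every matrix $A$,

$$
\langle E,A\hat e_b\rangle=2\langle e_b,\mathrm{Skew}(A^TE)^\vee\rangle .
$$

Also $\langle E,E\hat\Omega_{\rm m}\rangle=0$. Hence $\dot V\le\gamma\|\Delta\|\sqrt V$, and so $\sqrt{V(t)}\le\gamma\mathcal E(0)$.

Now substitute $A=R+\Delta$ in (10). The result is the uniformly exponentially stable system in statement 3 of Lemma A.1, with an input bounded by $\gamma\mathcal E(0)(1+\mathcal E(0))e^{-\beta t}$. Variation of constants gives (9), after $\beta$ is decreased.

For the last assertion, let $C_0=C$ and $C_{j+1}=\dot C_j+C_jG$. The determinant with rows $C_0(0),\dots,C_5(0)$ is an analytic function of a finite jet of the motion, and these jets form a connected manifold.

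Take $a=0$ and $n=(\cos t,\sin t,1)/\sqrt2$ near $t=0$. The determinant is then a nonzero multiple of the Wronskian of

$$
1,\quad t,\quad\cos t,\quad\sin t,\quad t\cos t,\quad t\sin t .
$$

These functions are a fundamental system of a sixth-order linear equation, so the Wronskian is nonzero. The determinant is therefore nonzero on an open dense set of jets. A small change of jet can be realized by a small change of a periodic motion. Statement 2 of Lemma A.1 completes the proof. ∎

**Corollary 2.4.** *Suppose that the aiding sensors are finitely many antennas and direction sensors, all read continuously. The following are equivalent.*

1. *Some cascade satisfies Assumption 2.2 for some reference and gives $\bar b(t)\to b$ for all motions, biases and initial states sufficiently near that reference. Motions are compared in a uniform $C^r$ norm, $r\ge2$.*
2. *The sensors have no blind axis.*
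3. *There is a direction sensor, or the antennas and the IMU are not collinear.*

**Proof.** Theorem 2.1 shows that 1 implies 2. If 3 fails, a line containing the IMU and the antennas is a blind axis, so 2 implies 3.

Assume 3. If there are two independent lever arms, use (8) with a periodic reference supplied by Theorem 2.3. If there is a direction sensor $y=R^Ts$, then $\dot y=\hat y(\Omega_{\rm m}-b)$. In that case use the Kalman filter for

$$
\dot\eta=\hat y\,\Omega_{\rm m}-\hat y\,b,\qquad\dot b=0,
$$

with measured output $\eta=y$. This system is observable along every periodic motion for which $y$ is not constant.

In both cases, uniform observability persists for nearby motions, which gives convergence. On the reference, the periodic Riccati solution together with zero estimation error is a periodic solution of the cascade. Its linearization is block triangular. The Riccati block is $\delta\dot P=G_c\,\delta P+\delta P\,G_c^T$, where $G_c$ is the stable Kalman error matrix. The other diagonal blocks are stable by Lemma A.1. Thus Assumption 2.2 holds. ∎

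## 3. EXAMPLE

We check that the obstruction is present in an observable problem. Take one antenna at the IMU, so that $y=p$, and consider the circular flight

$$
R^*=I,\qquad p^*=(\cos t,\sin t,0).
$$

Put $s(t)=\ddot p^*(t)-g$. With $u$ fixed and $\delta R=\hat\phi$, the linearization of (1)–(2) is

$$
\dot\phi=-\delta b,\qquad \delta\ddot p=\phi\times s(t).
$$

If $\delta p\equiv0$, then $(\phi(0)-t\,\delta b)\times s(t)\equiv0$. Comparing the times $t$ and $t+2\pi$ shows that $\delta b$ and $\phi(0)$ are parallel to $s(t)$ for every $t$. Both therefore vanish, and the linearization is observable.

Correct a copy of (1)–(2) with the periodic Kalman gain of this linearization. Zero error is an equilibrium for every motion. It is locally exponentially stable for all motions and biases near the reference. This observer feeds its bias estimate back into its own attitude propagation.

By Theorem 2.1, no cascade satisfying Assumption 2.2 on this flight achieves even this local result. The conclusion is unchanged if we add a second antenna, which is necessarily collinear with the first one and the IMU. It is also unchanged if we add a perfect star tracker sampled any finite number of times per lap.

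## 4. CONCLUSION

When the continuous sensors have a blind axis, an unknown gyro bias rules out both exactly linear attitude error dynamics and exact estimation by smooth stable cascades, in every finite dimension. For antennas and direction sensors, the blind axis is the only obstruction to estimating the bias by a cascade near a suitable motion. A smooth, exponentially stable observer for single-antenna navigation must therefore contain nonlinear feedback that cannot be arranged in the form (3).

The results concern exact convergence with a continuous-time IMU. They give no lower bound on the size of the residual error, and they do not cover nonsmooth observers or exact differentiation of measured signals. We have not settled sensors outside the classes above, such as a single continuously measured body-frame landmark.

## Appendix A. MATHEMATICAL PRELIMINARIES

Smooth means $C^\infty$. Vectors and matrices carry the Euclidean inner product. The hat map is defined by $\hat\omega\nu=\omega\times\nu$, its inverse is $\vee$, and $\mathrm{Skew}(A)=(A-A^T)/2$. The left-invariant vector fields $L_i(R)=R\hat e_i$ satisfy $[L_1,L_2]=L_3$ and its cyclic permutations.

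If a covector $\mu(s)$ is transported by the flow of a vector field $X$, then for every vector field $Z$,

$$
\frac d{ds}\langle\mu,Z\rangle=\langle\mu,[X,Z]\rangle. \tag{A.1}
$$

A bounded continuous pair $(G,C)$ is *uniformly completely observable* if its observability Gramian over intervals of some fixed length is uniformly positive definite. The first lemma records known facts.

**Lemma A.1.**

1. *For such a pair, every solution of (8a) with $P(0)>0$ is bounded, and the system with matrix $G-PC^TC$ is uniformly exponentially stable (Kalman and Bucy, 1961). If the pair is $T$-periodic, (8a) has a positive definite $T$-periodic solution (Bittanti et al., 1991).*
2. *By continuity of the Gramian, a periodic pair that is observable on some interval is uniformly completely observable, and this property persists under uniformly small perturbations.*
3. *If $\Omega$ is bounded and $k_P,k_I>0$, then along (1)–(2) the system*
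$$
\dot E=E\hat\Omega_{\rm m}-R\hat e_b-k_PE,\qquad \dot e_b=k_I\,\mathrm{Skew}(R^TE)^\vee
$$
*is uniformly exponentially stable (Chang and Lee, 2018, main theorem and its proof, with $F=I$).*

**Lemma A.2.** *Let $\mathcal F$ be a finite-dimensional space of continuous complex functions of $s$ on an interval of positive length. Then*

$$
\mathcal F\cap e^{\mathrm i\lambda s}\mathcal F=\{0\}
$$

*for all but countably many real $\lambda$.*

**Proof.** Let $h=(h_1,\dots,h_d)$ be a basis of $\mathcal F$. Let $\mathcal P$ be the ring of finite sums $\sum_\tau c_\tau e^{\mathrm i\lambda\tau}$ with real frequencies $\tau$. Its elements are entire functions of $\lambda$, so it is an integral domain. Consider the rows

$$
(h(s),e^{\mathrm i\lambda s}h(s))\in\mathcal P^{2d},
$$

indexed by $s$.

Suppose that all their $2d\times2d$ minors vanish identically. Linear algebra over the fraction field gives a nonzero $(\pi_1,\pi_2)\in\mathcal P^d\times\mathcal P^d$ such that

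$$
h(s)\cdot\pi_1(\lambda)+e^{\mathrm i\lambda s}\,h(s)\cdot\pi_2(\lambda)=0\quad\text{for all }s,\lambda .
$$

Let $\Sigma$ be the finite set of frequencies occurring in $\pi_1$ and $\pi_2$. For $s\notin\Sigma-\Sigma$, the two terms have disjoint frequencies, so each vanishes. By continuity, each vanishes for all $s$. Independence of the $h_j$ gives $\pi_1=\pi_2=0$, a contradiction.

Some minor is therefore a nonzero entire function. Outside its countable zero set, the $2d$ functions $h_j$ and $e^{\mathrm i\lambda s}h_j$ are linearly independent. ∎

For the last lemma, consider a smooth filter

$$
\dot\xi=f(t,\xi,y,u),\qquad \dot\zeta=\sum_j\alpha_j(t,\xi,y,u)V_j(\zeta),
$$

where $f$ is arbitrary and the finitely many $V_j$ span a Lie algebra. Denote its right side by $Y_u$. The joint vector field on the $(t,x,\xi,\zeta,b)$-space is

$$
X_u=\partial_t+v\cdot\partial_p+(Ra+g)\cdot\partial_v+\sum_{i=1}^3(u_i-b_i)L_i+Y_u .
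$$

**Lemma A.3.** *Suppose that Assumption 2.1 holds. Let $N$ be a submanifold of the joint space and $M$ a submanifold of the $(t,x,\xi)$-space such that*

1. *forgetting $\zeta$ defines a submersion $N\to M\times\mathbb R^3$;*
2. *$X_u$ is tangent to $N$ for all $u$ in a nonempty open set $U\subset\mathbb R^6$.*

*Then $L_1$, $L_2$ and $L_3$ are tangent to $N$.*

**Proof.** *Step 1: extension to all inputs.* Choose seven affinely independent points of $U$. Replace $f$ and the $\alpha_j$ by their affine interpolants in $u$ at these points. The vehicle equations are already affine in $u$, so each new $X_u$ is an affine combination of seven fields tangent to $N$. We may thus assume that $Y_u$ is affine in $u$ and that $U=\mathbb R^6$. In particular, the fields

$$
L_i+\partial_{u_i}Y_u,\qquad i=1,2,3, \tag{A.2}
$$

are tangent to $N$.

*Step 2: motions with identical data.* Fix a point of $N$. By hypothesis 1, it lies on a continuous curve $\lambda\mapsto\sigma_\lambda\in N$ along which only $\zeta$ and $b_3=\lambda$ vary. Take the constant input $u=(b_1,b_2,0,0,0,0)$, and write $X$ and $Y$ for $X_u$ and $Y_u$. On the slice $b=(b_1,b_2,\lambda)$,

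$$
X=\partial_t+v\cdot\partial_p+g\cdot\partial_v-\lambda L_3+Y .
$$

Restrict $\lambda$ to a small compact interval. The integral curves of $X$ from the points $\sigma_\lambda$ then stay in $N$ on a common interval $0\le s\le s_0$. They describe a free fall with attitude

$$
R(s)=R(0)\exp(-\lambda s\hat e_3).
$$

Along them, $t$, $p$, $v$ and $n=Re_3$ are independent of $\lambda$. By Assumption 2.1, so are $y$ and $\xi$.

*Step 3: a finite-dimensional space of signals.* Work in local coordinates for $\xi$, and let $Z_1,\dots,Z_d$ list the fields $\partial_{\xi_l}$ and $V_j$. Call a vector field a *filter field* if it is a combination of the $Z_l$ whose coefficients depend only on $(t,n,p,v,\xi)$. Along our curves, these coefficients are independent of $\lambda$.

The fields $Y=\sum_lY^lZ_l$ and $\partial_{u_i}Y_u$ are filter fields. So is each $[X,Z_l]$, because

$$
[X,\partial_{\xi_l}]=-\partial_{\xi_l}Y,\qquad [X,V_j]=\sum_l\alpha_l[V_l,V_j].
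$$

Let $\mu(0)$ be any real covector that annihilates the tangent space of $N$ at $\sigma_\lambda$, and transport it by the flow of $X$. It continues to annihilate $TN$. By (A.1), the vector $m=(\langle\mu,Z_l\rangle)_{l=1}^d$ solves a linear equation

$$
\dot m=B(s)m, \tag{A.3}
$$

where $B$ is independent of $\lambda$ and $\mu(0)$.

Put $L=L_1+\mathrm iL_2$ and $\eta=\langle\mu,L\rangle$. Tangency of (A.2) gives

$$
\eta(s)=\varphi(s)\cdot m(s), \tag{A.4}
$$

with a complex vector $\varphi(s)$ independent of $\lambda$.

*Step 4: the bias appears as a frequency.* We have $[L_3,L]=-\mathrm iL$. Along the curve,

$$
Ln=\mathrm iR(s)(e_1+\mathrm ie_2)=e^{\mathrm i\lambda s}\,\mathrm iR(0)(e_1+\mathrm ie_2).
$$

The coefficients $Y^l$ depend on $R$ only through $n$. Hence $LY^l=e^{\mathrm i\lambda s}\chi_l(s)$, with $\chi$ independent of $\lambda$. Since

$$
[X,L]=\mathrm i\lambda L-\sum_l(LY^l)Z_l ,
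$$

equation (A.1) gives $\dot\eta=\mathrm i\lambda\eta-e^{\mathrm i\lambda s}\chi\cdot m$. Therefore

$$
e^{-\mathrm i\lambda s}\eta(s)=\eta(0)-\int_0^s\chi(\tau)\cdot m(\tau)\,d\tau. \tag{A.5}
$$

Let $\mathcal F$ be the complex span of the functions $1$, $\varphi\cdot m$ and $\int_0^s\chi\cdot m$, as $m$ ranges over all solutions of (A.3). This space is finite-dimensional and independent of $\lambda$. By (A.4) and (A.5),

$$
\eta\in\mathcal F\cap e^{\mathrm i\lambda s}\mathcal F .
$$

By Lemma A.2, for all but countably many $\lambda$, we have $\eta=0$ for every choice of $\mu(0)$. For those $\lambda$, the fields $L_1$ and $L_2$ are tangent to $N$ at $\sigma_\lambda$. By continuity they are tangent at the original point, which was arbitrary. Their bracket $L_3$ is then tangent to $N$ as well. ∎
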